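# Uniform Inference for High-Dimensional Quantile Regression at Nearly Linear Sparsity: Optimal Bahadur Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The debiased $\ell_1$-penalized quantile regression process is known to be asymptotically linear, uniformly in the quantile level and the coordinate, when the sparsity $s$ satisfies $s^3\log^5p=o(n)$. We determine the exact order of the remainder in this representation. For sub-Gaussian designs with a sparse precision matrix, it is at most of order $(s\log^3p/n)^{1/4}+\omega s\log p/\sqrt n$. The bounded coefficient $\omega$ measures the nonlinearity of the regression of one covariate on the others, and it vanishes for Gaussian, elliptical and product designs. For such designs and errors with finite Fisher information, the representation holds for all slopes as soon as $s\log^3p=o(n)$, which is far beyond square-root sparsity. No sample splitting, smoothing of the loss or signal strength condition is used. Lower bounds that apply to every estimator show that the first term is sharp, including its logarithmic factor, and that the second is sharp whenever $s\log p\le\sqrt n$. The rates persist when the sparsity function is estimated. They yield confidence bands and linear tests that are uniform over quantiles.

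**Keywords:** Bahadur representation; debiasing; minimax lower bound; quantile process inference; regression rank scores.

## 1 Introduction

Quantile regression needs no moment conditions on the errors, which makes it attractive for inference from noisy data with many covariates. We study the linear model
$$Y_i=X_i^T\beta^*+u_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $X_i=(x_{i0},\dots,x_{ip})^T$ with $x_{i0}=1$, the pairs $(X_i,u_i)$ are i.i.d., and $u_i$ is independent of $X_i$. Write $F$ and $f$ for the distribution function and density of $u_i$, and put $q_\tau=F^{-1}(\tau)$. The conditional $\tau$-quantile of $Y_i$ is $X_i^T\beta^*(\tau)$, where $\beta^*(\tau)=\beta^*+q_\tau\mathbf e_0$. Our goal is inference that holds simultaneously over coordinates and over $\tau\in\mathcal T=[\tau_0,1-\tau_0]$, for a fixed $\tau_0\in(0,1/2)$.

When $\beta^*$ has $s$ nonzero entries and $p\gg n$, the usual starting point is the estimator of Belloni and Chernozhukov (2011),
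$$\widehat\beta(\tau)\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta)+\sum_{k=0}^p\lambda_k(\tau)|\beta_k|, \tag{1.2}$$
where $\rho_\tau(z)=z\psi_\tau(z)$ and $\psi_\tau(z)=\tau-\mathbb 1\{z<0\}$. Its shrinkage bias can be removed by the one-step correction of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014).

Zhao et al. (2014) adapted this correction to the quantile loss. Bradic and Kolar (2017) proved a Bahadur representation for the debiased process that is uniform over $\mathcal T$. On the $\sqrt n$ scale their remainder is $(s^3\log^5p/n)^{1/4}$, with a further term $(s^4\log^3p/n)^{1/4}$ when $f$ is unknown. Belloni et al. (2015) studied median regression when the covariate of interest has a linear conditional mean given the others. They require $s^3\log^3p=o(n)$ for one coefficient and $s^3\log^5p=o(n)$ for many.

Later work has mainly enlarged the model and the class of targets, while keeping $s$ below $\sqrt n$ (Belloni et al., 2019; Giessing and Wang, 2023; Yan et al., 2023). For instance, Sun and Xia (2025) allow heteroscedasticity and arbitrary loadings, with remainder $s^{7/6}\log^{5/3}p/n^{1/3}$. Jacobson et al. (2026) obtain tests for the whole process through oracle recovery, under a minimum signal condition. Cross-fitting (Chernozhukov et al., 2018) avoids the entropy bounds behind the cubic conditions, but its generic requirement of an $o(n^{-1/4})$ nuisance rate reads $s\log p=o(\sqrt n)$ here.

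More is known for smooth losses and Gaussian designs. Javanmard and Montanari (2018) showed that the debiased Lasso is asymptotically linear when $s\log^2p=o(n)$ and the precision matrix is known or sufficiently sparse. Bellec and Zhang (2022) sharpened this with a degrees-of-freedom adjustment. Bellec et al. (2022) treat Huber-type losses with strongly convex penalties when $p=O(n)$, and obtain normality for most coordinates. These results need a Lipschitz score and do not cover (1.2).

We show that the quantile process also admits inference at nearly linear sparsity. With the correction computed from the penalized regression rank scores, the remainder in coordinate $j$ is at most of order
$$\Big(\frac{s\log^3p}{n}\Big)^{1/4}+\omega_j\,\frac{s\log p}{\sqrt n}, \tag{1.3}$$
uniformly in $\tau$ and $j$. The coefficient $\omega_j$ is always bounded. For a slope, it is zero exactly under the linear conditional mean assumption of Belloni et al. (2015). In that case the condition $s^3\log^5p=o(n)$ is replaced by $s\log^3p=o(n)$. We prove that no estimator has such a representation under a weaker condition, and that the second term of (1.3) cannot be removed for general designs. To our knowledge, both the upper and the lower bounds are new.

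The proof fixes the $j$th coefficient and minimizes over the others. This follows the leave-one-column-out idea of Javanmard and Montanari (2018), along the direction used by Bellec and Zhang (2022). Centering a column at its conditional mean also appears in Liu (2024). Three further steps deal with the discontinuous score. We condition on the partial residuals, so that the rank scores of the profiled problem become fixed. We derive an exponential inequality for signs of fitted residuals from the factorization behind the finite-sample density of Koenker and Bassett (1978); see also Portnoy (2012). Finally, convexity of the optimal value carries the bounds from a grid to all quantile levels.

### 1.1 Organization of the Paper

Section 2 defines the estimator. Section 3 contains the Bahadur representation and the lower bounds. Section 4 treats an unknown error density. Section 5 gives confidence bands and tests, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material.

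### 1.2 Notation

Let $n\ge3$ and set
$$N=p\vee n,\qquad \ell=\log N,\qquad r=\sqrt{s\ell/n}.$$
Note that $\sqrt{r\ell}=(s\ell^3/n)^{1/4}$. The design matrix $\mathbf X$ has rows $X_i^T$ and columns $\mathbf x_0,\dots,\mathbf x_p$, and $\mathbf e_0,\dots,\mathbf e_p$ are the coordinate vectors. Put $\widehat\Sigma=\mathbf X^T\mathbf X/n$, $\Sigma=\mathbb E\widehat\Sigma$ and $\Theta=\Sigma^{-1}$. The columns of $\Theta$ are $\theta_j$, and we write $M=\max_j\|\theta_j\|_1\ge1$ and $\bar s=\max_j\|\theta_j\|_0$.

The vector $\psi^*(\tau)$ has entries $\psi_\tau(u_i-q_\tau)$, and $\varsigma(\tau)=1/f(q_\tau)$ is the sparsity function. We use $\|Z\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\mathbb E|Z|^k)^{1/k}$ and $\operatorname{sgn}(0)=0$. Constants $c,C$ may change between lines and never depend on $n,p,s,\bar s,M$ or $\beta^*$.

## 2 Preliminaries: de-biased estimator

In (1.2) we take
$$\lambda_k(\tau)=A\sqrt{\ell/n}\,\sqrt{\tau(1-\tau)}\,\widehat\sigma_k,\qquad \widehat\sigma_k^2=\widehat\Sigma_{kk},$$
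for a constant $A$. A vector $\widehat\beta(\tau)$ solves (1.2) if and only if some $\widehat\psi(\tau)\in\mathbb R^n$ satisfies
$$\widehat\psi_i(\tau)\in\partial\rho_\tau\big(Y_i-X_i^T\widehat\beta(\tau)\big),\qquad \mathbf x_k^T\widehat\psi(\tau)\in n\lambda_k(\tau)\,\partial|\widehat\beta_k(\tau)| \tag{2.1}$$
for all $i$ and $k$. The numbers $\widehat\psi_i(\tau)+1-\tau$ solve the dual linear program. They are the penalized version, introduced by Bradic and Kolar (2017), of the rank scores of Gutenbrunner and Jurečková (1992). Our results hold for every pair satisfying (2.1).

Given estimators $\widehat d_j$ of $\theta_j$, the debiased estimator for known $f$ is
$$\bar\beta_j(\tau)=\widehat\beta_j(\tau)+\varsigma(\tau)\,n^{-1}\widehat d_j^{\,T}\mathbf X^T\widehat\psi(\tau). \tag{2.2}$$
Bradic and Kolar (2017) use $\psi_\tau(Y_i-X_i^T\widehat\beta(\tau))$ in place of $\widehat\psi_i(\tau)$. We call this the *sign version* of (2.2). The two scores differ only at observations that are fitted exactly. Their $\widehat d_j$ comes from a variant of the program of Cai et al. (2011),
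$$\min\|d\|_1\quad\text{subject to}\quad\|\widehat\Sigma d-\mathbf e_j\|_\infty\le\gamma_n,\quad\|\mathbf Xd\|_\infty\le L_n. \tag{2.3}$$
The resulting matrix is symmetrized by keeping, from each pair of transposed entries, the one of smaller modulus.

For any estimator $\widetilde\beta$, define the Bahadur remainder
$$R_j(\widetilde\beta,\tau)=\sqrt n\big(\widetilde\beta_j(\tau)-\beta_j^*(\tau)\big)-\frac{\varsigma(\tau)}{\sqrt n}\sum_{i=1}^n\theta_j^TX_i\,\psi_\tau(u_i-q_\tau). \tag{2.4}$$

**Proposition 2.1.** *Let $\widehat\delta(\tau)=\widehat\beta(\tau)-\beta^*(\tau)$ and*
$$\Delta_j(\tau)=\theta_j^T\mathbf X^T\big(\widehat\psi(\tau)-\psi^*(\tau)\big)+nf(q_\tau)\widehat\delta_j(\tau).$$
*Then*
$$R_j(\bar\beta,\tau)=n^{-1/2}\varsigma(\tau)\big\{\Delta_j(\tau)+(\widehat d_j-\theta_j)^T\mathbf X^T\widehat\psi(\tau)\big\}.$$

This identity follows by inserting (2.2) into (2.4). The second term in braces is controlled directly by (2.1), so the work lies in bounding $\Delta_j(\tau)$.

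## 3 Uniform Bahadur Representation

We use the following conditions.

- **(D)** The density satisfies $f\le f_{\max}$ on $\mathbb R$ and $f\ge f_{\min}>0$ on $[q_{\tau_0},q_{1-\tau_0}]$. Moreover, $|f(q_\tau+x)-f(q_\tau)|\le f'_{\max}|x|$ for all $\tau\in\mathcal T$ and $x\in\mathbb R$.
- **(X)** For all $v$, $\|v^TX_1\|_{\psi_2}\le\sigma_X\|v\|_2$. The eigenvalues of $\Sigma$ are at least $\Lambda_{\min}>0$.
- **(S)** The set $S=\{0\}\cup\operatorname{supp}(\beta^*)$ has at most $s$ elements.
- **(P)** The $\widehat d_j$ are functions of $\mathbf X$, and $\max_j\|\widehat d_j-\theta_j\|_1\le\eta_n\le1$ with probability at least $1-C/N$.
- **(F)** The density is absolutely continuous and $\int(f')^2/f\le I_{\max}$.

The first three follow from the conditions of the same names in Bradic and Kolar (2017). Lemma 4 below verifies (P) for their estimator (2.3). Condition (F) is needed only to go beyond square-root sparsity. It holds for normal, Laplace, logistic and Student errors, including the Cauchy law.

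The design enters the rate through
$$\omega_j=\big\|\,\mathbb E[\theta_j^TX_1\mid x_{1k},\,k\ne j]\,\big\|_{\psi_2}\le\sigma_X/\Lambda_{\min}.$$
For $j\ge1$, the variable $\theta_j^TX_1/\Theta_{jj}$ is the residual of the best affine predictor of $x_{1j}$ from the other covariates. Hence $\omega_j=0$ if and only if the conditional mean of $x_{1j}$ is affine. This holds for every slope under Gaussian, elliptical and product designs. It also holds for a randomized treatment with arbitrary controls.

**Theorem 3.1.** *Assume (D), (X), (S) and (P), and let $A$ be a sufficiently large constant. There are $c_0,C>0$, depending only on $A$, $\tau_0$ and the constants in the conditions, with the following property. If $s\ell^3\le c_0n$, then with probability at least $1-C/N$ the bounds below hold for all $\tau\in\mathcal T$ and $0\le j\le p$.*

*(a) For the estimator (2.2), and also for its sign version,*
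$$|R_j(\bar\beta,\tau)|\le C\Big\{\Big(\frac{s\ell^3}{n}\Big)^{1/4}+\frac{s\ell}{\sqrt n}+\eta_n\sqrt\ell\Big\}. \tag{3.1}$$

*(b) If (F) also holds, then the estimator (2.2) satisfies*
$$|R_j(\bar\beta,\tau)|\le C\Big\{M\Big(\frac{s\ell^3}{n}\Big)^{1/4}+\omega_j\frac{s\ell}{\sqrt n}+\eta_n\sqrt\ell\Big\}, \tag{3.2}$$
*and the initial estimator satisfies*
$$|\widehat\beta_j(\tau)-\beta^*_j(\tau)|\le C\big(M\sqrt{\ell/n}+\omega_js\ell/n\big). \tag{3.3}$$

*Both (3.1) and (3.2) remain true if $\theta_j$ is replaced by $\widehat d_j$ in (2.4).*

For the estimator (2.3), the last term is of order $\bar sM^2\ell/\sqrt n$. If $M$ is bounded, it tends to zero when $\bar s\ell=o(\sqrt n)$. If $\bar s$ is bounded too, it is dominated by the first term.

Part (a) then improves the remainder $(s^3\ell^5/n)^{1/4}$ of Bradic and Kolar (2017, Theorem 3.1) for their estimator and under their assumptions. Part (b) is our main result. When $\omega_j=0$, it extends the admissible sparsity from $o(n^{1/3}/\ell^{5/3})$ to $o(n/\ell^3)$.

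The gain can be explained as follows. At most about $nr$ residuals change sign when $\beta^*(\tau)$ is replaced by $\widehat\beta(\tau)$. A supremum over all sparse vectors bounds the fluctuation of their weighted sum by $\sqrt{nr\cdot s\ell}$. We show that at the actual solution the fluctuation is only $\sqrt{nr\ell}$, as it would be for an estimator computed from an independent sample.

The proof uses the next three lemmas. For the first, let $\varepsilon_i=u_i-q_\tau$ and define the centered objective
$$Q_\tau(\delta)=\sum_i\big\{\rho_\tau(\varepsilon_i-X_i^T\delta)-\rho_\tau(\varepsilon_i)\big\}+n\sum_k\lambda_k(\tau)\big\{|\beta_k^*(\tau)+\delta_k|-|\beta_k^*(\tau)|\big\}. \tag{3.4}$$

**Lemma 1.** *In the setting of Theorem 3.1, with probability at least $1-CN^{-10}$ the following holds for all $\tau\in\mathcal T$ and all $\delta$ with $Q_\tau(\delta)\le1$.*

*(i) $\|\delta\|_2\le Cr$ and $\|\delta\|_1\le C\sqrt s\,r$.*

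*(ii) Suppose there are $\psi,b\in\mathbb R^n$ with $\|b\|_\infty\le r$ such that $\psi_i\in\partial\rho_\tau(\varepsilon_i+b_i-X_i^T\delta)$ for all $i$, and $\mathbf x_k^T\psi\in n\lambda_k(\tau)\partial|\beta_k^*(\tau)+\delta_k|$ for all $k$ with at most one exception. Then $\|\beta^*(\tau)+\delta\|_0\le Cs$.*

This is a version of the rate and sparsity bounds of Belloni and Chernozhukov (2011) that also covers slightly perturbed problems.

Call a Borel map $z:\mathbb R^n\to\mathbb R^n$ *sign-stable* if $z(y')=z(y)$ whenever $\operatorname{sgn}(y_i'-z_i(y))=\operatorname{sgn}(y_i-z_i(y))$ for all $i$.

**Lemma 2.** *Let $y_1,\dots,y_n$ be independent, with absolutely continuous distribution functions $G_i$, and let $z=z(y)$ be sign-stable. Let $\chi_i$ indicate that $y_i$ lies strictly between $0$ and $z_i$. Put $\pi_i=|G_i(z_i)-G_i(0)|$ and $H=\{i:y_i=z_i\}$. Then for every $b\in[-1,1]^n$,*
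$$\mathbb E\exp\Big\{\sum_ib_i\operatorname{sgn}(z_i)(\chi_i-\pi_i)-\sum_ib_i^2\pi_i-\sum_{i\in H}|b_i|\Big\}\le1 .$$

For deterministic $z$ this is the usual Chernoff bound. The dependence of the fit on the data costs only the sum over the interpolated points.

**Lemma 3.** *In the setting of Theorem 3.1, with probability at least $1-C/N$, for all $j$ and all $\tau\in\mathcal T$:*

*(a) $|\Delta_j(\tau)|\le C(\sqrt{nr\ell}+s\ell)$;*

*(b) under (F), $|\Delta_j(\tau)|\le C\big(\sqrt{nr\ell}+\omega_js\ell+n\sqrt r\,|\widehat\delta_j(\tau)|\big)$.*

Condition (P) is verified by the argument of Cai et al. (2011).

**Lemma 4.** *Assume (X) and $\ell^3\le c_0n$. Let $\gamma_n=A'M\sqrt{\ell/n}$ and $L_n=A'\sqrt\ell$ for a large constant $A'$. With probability at least $1-C/N$, the solutions of (2.3), symmetrized or not, satisfy $\max_j\|\widehat d_j-\theta_j\|_1\le8\bar sM\gamma_n$.*

We now turn to optimality. For $\omega\in[0,1]$, let $\mathcal P(s,\omega)$ be the class of models (1.1) with standard normal errors, $\Sigma=I$, $\sigma_X=3$, $|S|\le s$ and $\max_{j\ge1}\omega_j\le\omega$.

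**Theorem 3.2.** *Fix $\tau\in(0,1)$ and $\alpha_0>0$. There is $c>0$ such that the following holds for all large $n$, all $p\ge n^{1+\alpha_0}$, all $2\le s\le cn/\ell$ and every estimator $\widetilde\beta$. Write $R_j=R_j(\widetilde\beta,\tau)$.*

*(i) For some model in $\mathcal P(s,0)$ with standard Gaussian covariates,*
$$\mathbb P\Big(\max_{j\ge1}|R_j|\ge c(s\ell^3/n)^{1/4}\Big)\ge\frac14 .$$

*(ii) If $\tau\ne1/2$, then for every $\omega\in[0,1]$,*
$$\sup_{\mathcal P(s,\omega)}\mathbb P\Big(\max_{j\ge1}|R_j|\ge c\Big\{\Big(\frac{s\ell^3}n\Big)^{1/4}+\omega\Big(\frac{s\ell}{\sqrt n}\wedge1\Big)\Big\}\Big)\ge\frac14 .$$

*(iii) If $\tau\ne1/2$ and $\ell\le\sqrt n\le s\ell$, then $\sup_{\mathcal P(s,0)}\mathbb P(|R_0|\ge c)\ge1/4$.*

Within this range of $(s,p)$, Theorems 3.1 and 3.2 give exact thresholds. Over $\mathcal P(s,0)$, some estimator has a uniformly negligible remainder for all slopes if and only if $s\ell^3=o(n)$. Over $\mathcal P(s,1)$, this is so if and only if $s\ell=o(\sqrt n)$ holds as well.

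Part (iii) shows that the intercept, for which $\omega_0>0$, cannot pass square-root sparsity even when the slopes do. Cai and Guo (2017) found a square-root barrier for least squares that is caused by an unknown covariance matrix. In parts (ii) and (iii), both $\Sigma$ and $f$ are known.

## 4 Density Estimation

### 4.1 Estimating the Sparsity Function

We use the kernel estimator of Powell (1991), with a bandwidth read off from the fitted model. Let $\widehat h(\tau)=\{(1+\|\widehat\beta(\tau)\|_0)\ell/n\}^{1/3}$ and
$$\widehat\varsigma(\tau)=\frac{2n\widehat h(\tau)}{1\vee\#\{i:|Y_i-X_i^T\widehat\beta(\tau)|\le\widehat h(\tau)\}}. \tag{4.1}$$

**Theorem 4.1.** *In the setting of Theorem 3.1, with probability at least $1-C/N$,*
$$\sup_{\tau\in\mathcal T}|\widehat\varsigma(\tau)-\varsigma(\tau)|\le C(s\ell/n)^{1/3}.$$

The corresponding rate in Bradic and Kolar (2017) is $(s^2\ell/n)^{1/4}$. It requires three derivatives of $f$, a bound on $\|\beta^*\|_1$ and a bandwidth that depends on $s$. None of these is needed for (4.1).

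### 4.2 Bahadur Representation Revisited

Let $\check\beta(\tau)$ be the estimator (2.2) with $\widehat\varsigma(\tau)$ in place of $\varsigma(\tau)$.

**Theorem 4.2.** *In the setting of Theorem 3.1(b), with probability at least $1-C/N$, the bound (3.2) holds for $R_j(\check\beta,\tau)$, for all $j$ and all $\tau\in\mathcal T$. Without (F), it holds with $\omega_j$ replaced by $1$.*

Thus, for bounded $M$, an unknown error density changes neither the rates nor the thresholds.

## 5 Confidence Intervals and Hypothesis Testing

Let $\mathcal J\subseteq\{0,\dots,p\}$ be the set of coordinates of interest. Throughout this section we work in the setting of Theorem 3.1(b) and assume
$$M(s\ell^3/n)^{1/4}+\max_{j\in\mathcal J}\omega_j\,s\ell/\sqrt n+\eta_n\sqrt\ell\to0. \tag{5.1}$$
For a Gaussian design with bounded $M$ and with $\mathcal J=\{1,\dots,p\}$, it suffices that $s\ell^3=o(n)$ and $\bar s\ell=o(\sqrt n)$.

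### 5.1 Uniform Confidence Bands

Given $\mathbf X$, the studentized leading term is pivotal and can be simulated, as in Parzen et al. (1994). Let $U_1,\dots,U_n$ be independent uniform variables, independent of the data, and put $\widehat v_j^{\,2}(\tau)=\tau(1-\tau)\widehat d_j^{\,T}\widehat\Sigma\widehat d_j$. Let $c_\alpha$ be the conditional $(1-\alpha)$-quantile, given $\mathbf X$, of
$$Z^*=\max_{j\in\mathcal J}\sup_{\tau\in\mathcal T}\frac{\big|\sum_i\widehat d_j^{\,T}X_i(\tau-\mathbb 1\{U_i<\tau\})\big|}{\sqrt n\,\widehat v_j(\tau)}.$$

**Theorem 5.1.** *Let $P_n(\vartheta)$ be the probability that*
$$|\check\beta_j(\tau)-\beta_j^*(\tau)|\le(c_\alpha+\vartheta)\,\widehat\varsigma(\tau)\widehat v_j(\tau)/\sqrt n\quad\text{for all }j\in\mathcal J,\ \tau\in\mathcal T.$$
*For every $\vartheta>0$, $\limsup_nP_n(-\vartheta)\le1-\alpha\le\liminf_nP_n(\vartheta)$.*

### 5.2 Linear Testing

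Fix $d$ and consider $H_0:\mathbf L\beta^*(\tau)=b(\tau)$ for all $\tau\in\mathcal T$, where $\mathbf L\in\mathbb R^{d\times(p+1)}$. Assume that the rows of $\mathbf L$ are supported on $\mathcal J$ and have bounded $\ell_1$ norms, and that the eigenvalues of $\mathbf L\mathbf L^T$ stay away from zero. With $\widehat D=(\widehat d_0,\dots,\widehat d_p)$, set
$$W_n(\tau)=\frac{n\big\|(\mathbf L\widehat D^T\widehat\Sigma\widehat D\mathbf L^T)^{-1/2}\big(\mathbf L\check\beta(\tau)-b(\tau)\big)\big\|_2^2}{\tau(1-\tau)\,\widehat\varsigma(\tau)^2}.$$

**Theorem 5.2.** *Under $H_0$, the statistic $\sup_{\tau\in\mathcal T}W_n(\tau)$ converges in distribution to $\sup_{\tau\in\mathcal T}\|B_d(\tau)\|_2^2/\{\tau(1-\tau)\}$, where $B_d$ is a standard $d$-dimensional Brownian bridge.*

## 6 Discussion

In model (1.1), the cubic sparsity conditions of earlier work are not intrinsic. The discontinuity of the score costs exactly $(s\ell^3/n)^{1/4}$. With a sparse precision matrix and finite Fisher information, a square-root barrier for the slopes arises only through nonlinear dependence among the covariates.

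Three limits of these results should be noted. First, we use the independence of errors and covariates, so heteroscedastic models are not covered. Second, we prove (3.2) for the rank score version of the estimator, and only (3.1) for the sign version. Third, Theorem 3.2 concerns the representation (2.4). It does not exclude valid inference by other means beyond the stated thresholds.

# Supplementary Material

We abbreviate "with probability at least $1-CN^{-10}$" by "w.h.p." Except in the proof of Theorem 3.2, we assume $s\ell^3\le c_0n$, where the small constant $c_0$ is chosen last. In particular $n$ is large, while $r$ and $\ell^2/(nr)$ are at most $\sqrt{c_0}$. We often use the identities $nr^2=s\ell$ and $nr=\sqrt{sn\ell}$.

## 7 Technical Proofs

### 7.1 Preparatory Lemmas

The constants in the next two lemmas do not depend on $A$.

**Lemma 5.** *Each of the following holds w.h.p.*

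*(i) If $Z_1,\dots,Z_n$ are i.i.d. with $\|Z_1\|_{\psi_2}\le b$, then $\|Z\|_\infty\le Cb\sqrt\ell$ and $\|Z\|_4^4\le Cb^4n$.*

*(ii) For all nonempty $I\subseteq\{1,\dots,n\}$ and all $v$,*
$$\sum_{i\in I}(X_i^Tv)^2\le C\|v\|_2^2\big\{|I|\log(en/|I|)+\|v\|_0\ell\big\}.$$

*(iii) $\|\widehat\Sigma-\Sigma\|_{\max}\le C\sqrt{\ell/n}$, and hence $c\le\widehat\sigma_k\le C$ for all $k$. Moreover, $|v^T\mathbf X^T\psi^*(\tau)|\le C\sqrt{n\ell}$ for all $\tau\in\mathcal T$ and all $v\in\{\mathbf e_k,\theta_k:0\le k\le p\}$.*

*(iv) If $Y'\in\mathbb R^n$ has a conditional density given $\mathbf X$, then $\#\{i:Y_i'=X_i^T\beta\}\le\|\beta\|_0$ for all $\beta$.*

*Proof.* For fixed $I$ we have $\mathbb E\exp(c\sum_{i\in I}Z_i^2/b^2)\le2^{|I|}$. A union bound gives $\sum_{i\in I}Z_i^2\le Cb^2\{|I|\log(en/|I|)+\ell\}$ for all $I$. The $k$th largest $Z_i^2$ is therefore at most $Cb^2\{\log(en/k)+\ell/k\}$. This yields (i), because $\ell^2\le n$. For (ii), extend the union bound over all supports and over a $1/2$-net of the unit sphere on each support.

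The first claim in (iii) is Bernstein's inequality. For the second, let $Z_i=v^TX_i$. Given the errors, $\sum_i(Z_i-\mathbb EZ_i)\psi_i^*(\tau)$ is $\tau$ times the full centered sum, minus a partial sum taken in increasing order of $u_i$. The sub-Gaussian tail bound controls all $n$ partial sums. The Dvoretzky–Kiefer–Wolfowitz inequality controls $\mathbb EZ_1\sum_i\psi_i^*(\tau)$.

If (iv) fails, then $Y'_H$ lies in the range of a submatrix $\mathbf X_{H,J}$ with $|H|>|J|$. There are finitely many pairs $(H,J)$, and each gives a null event. $\square$

**Lemma 6.** *Let $W_1,\dots,W_n$ be i.i.d. vectors of dimension at most $p+5$. Let $\mathcal C_k$ be the class of Boolean combinations of at most ten affine half-spaces, each involving at most $k$ coordinates. W.h.p., for all $k\ge1$ and $B\in\mathcal C_k$,*
$$\Big|\sum_i\mathbb 1_B(W_i)-n\mathbb P(B)\Big|\le C\big\{\sqrt{n\mathbb P(B)k\ell}+k\ell\big\}. \tag{7.1}$$
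*On the same event, whenever $V\ge0$ and $B\cap\{V>x\}\in\mathcal C_k$ for all $x\ge0$,*
$$\sum_iV(W_i)\mathbb 1_B(W_i)\le2n\,\mathbb E[V\mathbb 1_B]+C\Big\{k\ell\sum_iV(W_i)^2\Big\}^{1/2}. \tag{7.2}$$

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a class has at most $\mathbb S$ traces on any $2n$ points, and let $\mathbb P_n$ be the empirical measure. Then each of $\sup_B(\mathbb P-\mathbb P_n)(B)/\sqrt{\mathbb P(B)}$ and $\sup_B(\mathbb P_n-\mathbb P)(B)/\sqrt{\mathbb P_n(B)}$ exceeds $2\sqrt{\log(4\mathbb S/\alpha)/n}$ with probability at most $\alpha$.

By Sauer's lemma, $\mathbb S\le e^{Ck\ell}$ for $\mathcal C_k$. Taking $\alpha=N^{-11}$ and a union over $k\le p+5$ proves (7.1).

In particular, $n\mathbb P_n(B')\le2n\mathbb P(B')+Ck\ell$ on $\mathcal C_k$. Integrate this for $B'=B\cap\{V>x\}$ over $x\in[0,b]$, and use $V\le V\wedge b+V^2/b$. The left side of (7.2) is then at most $2n\mathbb E[V\mathbb 1_B]+Cbk\ell+\sum_iV(W_i)^2/b$. Optimize over $b$. $\square$

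### 7.2 Proofs for Section 3

*Proof of Theorem 3.1.* By (2.1) and Lemma 5(iii),
$$\|\mathbf X^T\widehat\psi(\tau)\|_\infty\le C\sqrt{n\ell}. \tag{7.3}$$
Proposition 2.1 therefore gives $|R_j(\bar\beta,\tau)|\le C\{n^{-1/2}|\Delta_j(\tau)|+\eta_n\sqrt\ell\}$, and (3.1) follows from Lemma 3(a).

By Lemmas 1 and 5(iv), at most $Cs$ residuals vanish. By Lemma 5(i),
$$\|\mathbf X\widehat d_j\|_\infty\le\|\mathbf X\theta_j\|_\infty+\eta_n\max_{i,k}|x_{ik}|\le C\sqrt\ell .$$
Passing to the sign version thus changes $R_j$ by at most $Cs\sqrt{\ell/n}$. This completes (a).

Under (F), the definition of $\Delta_j$, (7.3), and Lemmas 3(b) and 5(iii) give
$$nf_{\min}|\widehat\delta_j|\le|\Delta_j|+CM\sqrt{n\ell}\le C\big\{M\sqrt{n\ell}+\omega_js\ell+n\sqrt r\,|\widehat\delta_j|\big\}.$$
Since $r$ is small, the last term can be moved to the left, which proves (3.3). Substituting (3.3) into Lemma 3(b) gives $|\Delta_j|\le C(M\sqrt{nr\ell}+\omega_js\ell)$, and hence (3.2).

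Finally, by Lemma 5(iii), replacing $\theta_j$ by $\widehat d_j$ changes (2.4) by at most $C\eta_n\sqrt\ell$. $\square$

*Proof of Lemma 1.* In this proof, constants do not depend on $A\ge1$.

(i) Let $L_\tau(\delta)$ be the first sum in (3.4), and put $K=A^2\sqrt s\,r$ and $Z_\tau=\sup_{\|\delta\|_1\le K}|L_\tau(\delta)-\mathbb EL_\tau(\delta)|$. The summands are $1$-Lipschitz functions of $X_i^T\delta$ that vanish at zero. Let $\epsilon_i'$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $\kappa>0$,
$$\mathbb Ee^{\kappa Z_\tau}\le\mathbb E\exp\Big(4\kappa K\Big\|\sum_i\epsilon_i'X_i\Big\|_\infty\Big)\le2(p+1)e^{C\kappa^2K^2n}.$$
Hence w.h.p. $Z_\tau\le CK\sqrt{n\ell}=CA^2nr^2$ on an $N^{-4}$-net of $\mathcal T$.

We have $\rho_\tau(x)-\rho_{\tau'}(x)=(\tau-\tau')x$ and $|q_\tau-q_{\tau'}|\le|\tau-\tau'|/f_{\min}$. When all $\widehat\sigma_k\le C$, it follows that
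$$|L_\tau(\delta)-L_{\tau'}(\delta)|\le Cn|\tau-\tau'|(1+\|\delta\|_1). \tag{7.4}$$
The same bound holds for the expectations. The bound on $Z_\tau$ thus extends to all of $\mathcal T$.

Let $\phi(x)=x^2\wedge|x|$. By (D),
$$\mathbb E\{\rho_\tau(\varepsilon_1-x)-\rho_\tau(\varepsilon_1)\}=\int_0^x\{F(q_\tau+v)-\tau\}\,dv\ge c\,\phi(x).$$
By (X) and the Paley–Zygmund inequality, $\mathbb P(|X_1^T\delta|\ge c\|\delta\|_2)\ge c$. Therefore $\mathbb EL_\tau(\delta)\ge cn\phi(\|\delta\|_2)$.

The penalty term in (3.4) is at least $n\sum_k\lambda_k|\delta_k|-2n\sum_{k\in S}\lambda_k|\delta_k|$. So $Q_\tau(\delta)\le1$ and $\|\delta\|_1\le K$ imply
$$cn\phi(\|\delta\|_2)+cA\sqrt{n\ell}\,\|\delta\|_1\le CA^2nr^2+CAnr\|\delta\|_2 .$$
Since $Ar$ is small, this gives $\|\delta\|_2\le CAr$, and then $\|\delta\|_1\le CA\sqrt s\,r$. The last bound is strictly less than $K$ for large $A$. The convex set $\{Q_\tau\le1\}$ contains $0$ and does not meet the sphere $\|\delta\|_1=K$, so it lies inside that sphere. This proves (i).

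(ii) Let $J$ be the support of $\beta^*(\tau)+\delta$ without the exceptional index, and suppose $\nu=|J|\ge1$. Let $v$ be the unit vector supported on $J$ with entries $\nu^{-1/2}\operatorname{sgn}(\beta_k^*(\tau)+\delta_k)$. By Lemma 5(ii),
$$cA\sqrt{\nu n\ell}\le v^T\mathbf X^T\psi\le\sqrt n\,\|\mathbf Xv\|_2\le C\sqrt{n(n+\nu\ell)}.$$
For large $A$ this forces $\nu\ell\le n$, and so $\|\mathbf Xv\|_2\le C\sqrt n$.

Next, $|\psi_i-\psi_i^*(\tau)|\le\mathbb 1\{|\varepsilon_i|\le|X_i^T\delta|+r\}$. Apply (7.2) to this event, with $W_i=(X_i,u_i)$ and $V(W_i)=|X_i^Tv|$. The expectation there is at most $C(\|\delta\|_2+r)\le CAr$. Together with Lemma 5(iii), we obtain
$$cA\sqrt{\nu n\ell}\le C\sqrt{\nu n\ell}+CAnr+C\sqrt{(\nu+s)n\ell}.$$
For large $A$ this gives $\nu\le Cs$. $\square$

*Proof of Lemma 2.* We construct a second product probability measure and compare the two measures on each sign pattern. Let $g_i=G_i'$ and
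$$c_i(x)=1+|G_i(x)-G_i(0)|\,\big(e^{b_i\operatorname{sgn}x}-1\big)\ge e^{-1}.$$
Define $\varphi_i(y,x)$ by
$$c_i(x)\varphi_i(y,x)=\begin{cases}e^{b_i\operatorname{sgn}x}&\text{if $y$ is strictly between $0$ and $x$},\\ e^{-|b_i|}&\text{if }y=x,\\ 1&\text{otherwise.}\end{cases}$$
Since $\log c_i(z_i)\le\pi_i(b_i\operatorname{sgn}z_i+b_i^2)$, it suffices to prove that $\mathbb E\prod_i\varphi_i(y_i,z_i)\le1$.

Set $\widetilde G_i(x)=G_i(x)/c_i(x)$ for $x\le0$, and $\widetilde G_i(x)=1-\{1-G_i(x)\}/c_i(x)$ for $x\ge0$. Direct integration shows that, for every $x$,
$$\int_{-\infty}^x\varphi_i(y,x)g_i(y)\,dy=\widetilde G_i(x),\qquad\int_x^\infty\varphi_i(y,x)g_i(y)\,dy=1-\widetilde G_i(x). \tag{7.5}$$
The function $\widetilde G_i$ is absolutely continuous, with limits $0$ and $1$ at $\mp\infty$. Its derivative is
$$\widetilde g_i=\begin{cases}(g_i/c_i)\{1+(1-\widetilde G_i)(e^{b_i}-1)\}&\text{on }(0,\infty),\\ (g_i/c_i)\{1+\widetilde G_i\,(e^{-b_i}-1)\}&\text{on }(-\infty,0).\end{cases}$$
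Since $0\le\widetilde G_i\le1$ by (7.5), we get
$$\widetilde g_i(x)\ge\varphi_i(x,x)g_i(x)\ge0\quad\text{for almost every }x. \tag{7.6}$$
Thus $\widetilde G_i$ is a distribution function. Let $\widetilde{\mathbb P}$ be the product of these laws.

For $\sigma\in\{-1,0,1\}^n$, let $H=\{i:\sigma_i=0\}$ and $E_\sigma=\{y:\operatorname{sgn}(y-z(y))=\sigma\}$. Suppose $y,y'\in E_\sigma$ and $y_H=y_H'$. Define $y''_i$ to be $y_i$ on $H$, $y_i\vee y_i'$ where $\sigma_i=1$, and $y_i\wedge y_i'$ where $\sigma_i=-1$. Sign stability gives $z(y)=z(y'')=z(y')$.

Hence $z$ is constant on each section of $E_\sigma$ with $y_H$ fixed. By sign stability again, a nonempty section equals the product of the half-lines $\{y_i:\sigma_i(y_i-z_i)>0\}$ over $i\notin H$.

Integrate over such a section using (7.5), and then over $y_H$ using (7.6). This gives
$$\mathbb E\Big[\mathbb 1_{E_\sigma}\prod_i\varphi_i(y_i,z_i)\Big]\le\widetilde{\mathbb P}(E_\sigma).$$
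The sets $E_\sigma$ partition $\mathbb R^n$, so summing over $\sigma$ completes the proof. $\square$

*Proof of Lemma 3.* Fix $j$ and let $a=\mathbf X\theta_j$. Then $\|a_i\|_{\psi_2}\le C$ and $\mathbb Ea_i^2=\Theta_{jj}\in[c,C]$, and $\mathbb E[a_ix_{ik}]=0$ for $k\ne j$. We prove both parts together, with the following choices.

- For (a), let $\mathcal G_i=\sigma(X_i)$ and $(\omega,\iota)=(1,0)$.
- For (b), let $\mathcal G_i=\sigma(x_{ik}:k\ne j)$ and $(\omega,\iota)=(\omega_j,1)$.

In both cases $m_i=\mathbb E[a_i\mid\mathcal G_i]$ satisfies $\|m_i\|_{\psi_2}\le C\omega\le C$. Let $\mathcal G$ be generated by all the $\mathcal G_i$.

**Step 1: the profiled problems.** Let $Q_{\tau,h}$ be (3.4) with $\rho_\tau(\varepsilon_i-X_i^T\delta)$ replaced by $\rho_\tau(\varepsilon_i+ha_i-X_i^T\delta)$. Define
$$\mathcal V(\tau,t,h)=\min\{Q_{\tau,h}(\delta):\ \delta=t\theta_j+\zeta,\ \zeta_j=0\}. \tag{7.7}$$
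A feasible $\delta$ is optimal if and only if it has a multiplier, that is, a vector $\psi$ with
$$\psi_i\in\partial\rho_\tau(\varepsilon_i+ha_i-X_i^T\delta)\ \text{ for all } i,\qquad\mathbf x_k^T\psi\in n\lambda_k(\tau)\partial|\beta_k^*(\tau)+\delta_k|\ \text{ for }k\ne j.$$
Adding the corresponding subgradient inequalities shows that, for every $h'$,
$$\mathcal V(\tau,t,h')\ge\mathcal V(\tau,t,h)+(h'-h)\,a^T\psi. \tag{7.8}$$
We select the minimizer $\zeta$ of least Euclidean norm, and then its multiplier $\psi$ of least Euclidean norm.

Put $\bar t=t-h$, $y_i=\varepsilon_i-\bar ta_i$ and $z=\mathbf X\zeta$. Up to a term that does not involve $\zeta$, the objective in (7.7) is
$$\sum_i\rho_\tau\Big(y_i-\sum_{k\ne j}x_{ik}\zeta_k\Big)+n\sum_{k\ne j}\lambda_k(\tau)\,|\beta_k^*(\tau)+t\Theta_{jk}+\zeta_k|.$$
For fixed $(\tau,t,h)$, the selected $z$ and $\psi$ are therefore functions of $y$ and $(\mathbf x_k)_{k\ne j}$ alone. They are semialgebraic, and hence Borel.

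The map $y\mapsto z(y)$ is sign-stable. Indeed, if $y'-z(y)$ and $y-z(y)$ have the same signs, the two objectives differ by a constant near $\zeta(y)$. By convexity, $\zeta(y)$ minimizes both, and the two sets of minimizers agree near $\zeta(y)$. A local minimizer of the norm on a convex set is its unique global minimizer, so $\zeta(y')=\zeta(y)$.

Let $h_0=N^{-2}$. Steps 3 to 5 prove the following statement.

*Claim. Fix $\tau\in\mathcal T$, $|t|\le Cr$ and $h=\pm h_0$. W.h.p., if the selected solution satisfies $Q_\tau(\delta)\le1$, then*
$$\big|a^T(\psi-\psi^*(\tau))+nf(q_\tau)\Theta_{jj}\bar t\,\big|\le C\big\{\sqrt{nr\ell}+\omega s\ell+\iota n\sqrt r\,|\bar t|\big\}. \tag{7.9}$$

**Step 2: the claim implies the lemma.** Take $N^{-4}$-nets of $\mathcal T$ and of $[-Cr,Cr]$. There are at most $CN^9$ choices of $j$, a grid point and a sign of $h$. So with probability at least $1-C/N$ the claim holds for all of them. We also work on the events of Lemmas 1 and 5, and on the event that the values $F(u_i)$ are more than $N^{-4}$ apart. The last event has probability at least $1-N^{-2}$.

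Let $\tau\in\mathcal T$ be arbitrary and put $\widehat t=\widehat\delta_j(\tau)/\Theta_{jj}$. Since $Q_\tau(\widehat\delta)\le0$, Lemma 1 gives $|\widehat t|\le Cr$ and $\|\widehat\delta\|_1\le\sqrt N$. By (2.1), $\widehat\delta$ solves (7.7) at $(\tau,\widehat t,0)$ with multiplier $\widehat\psi$. Let $(\tau',t')$ be a grid point nearest to $(\tau,\widehat t)$.

Let $|h|\le h_0$. Arguing as for (7.4), and using $\|a\|_1\le Cn$ and $\|\theta_j\|_1\le C\sqrt N$, we have
$$|Q_{\tau,h}(\delta)-Q_\tau(\delta)|\le C/N,$$
$$|Q_{\tau',h}(\delta+x\theta_j)-Q_{\tau,h}(\delta)|\le Cn\big\{|\tau-\tau'|(1+\|\delta\|_1)+\sqrt N|x|\big\}.$$
Testing with $\widehat\delta$ and with $\widehat\delta+(t'-\widehat t)\theta_j$ shows that $\mathcal V(\tau,\widehat t,h)$ and $\mathcal V(\tau',t',h)$ are at most $C/N$. Their minimizers thus satisfy $Q_\tau\le1$ and $Q_{\tau'}\le1$, respectively, and have $\ell_1$ norm at most $\sqrt N$ by Lemma 1. Testing each problem with the shifted minimizer of the other gives
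$$|\mathcal V(\tau,\widehat t,h)-\mathcal V(\tau',t',h)|\le CN^{-5/2}\le h_0/2 .$$

Let $\psi^\pm$ be the selected multipliers at $(\tau',t',\pm h_0)$. Two applications of (7.8) give
$$a^T\widehat\psi\le\frac{\mathcal V(\tau,\widehat t,h_0)-\mathcal V(\tau,\widehat t,0)}{h_0}\le\frac{\mathcal V(\tau',t',h_0)-\mathcal V(\tau',t',0)}{h_0}+1\le a^T\psi^++1 .$$
In the same way, $a^T\widehat\psi\ge a^T\psi^--1$.

The bound (7.9) applies to both $\psi^\pm$, and in both cases $|\bar t-\widehat t|\le2N^{-2}$. Also $|f(q_\tau)-f(q_{\tau'})|\le CN^{-4}$. At most one $F(u_i)$ lies between $\tau$ and $\tau'$, so $|a^T(\psi^*(\tau)-\psi^*(\tau'))|\le C\sqrt\ell$. Since $\Theta_{jj}\widehat t=\widehat\delta_j$, the lemma follows.

**Step 3: the linear term.** From now on $(\tau,t,h)$ is fixed, so that $|\bar t|\le Cr$. The variables $a_i\{\psi_\tau(y_i)-\psi_\tau(\varepsilon_i)\}$ are i.i.d. By (D), their mean is
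$$-\mathbb E\big[a_1\{F(q_\tau+\bar ta_1)-F(q_\tau)\}\big]=-f(q_\tau)\Theta_{jj}\bar t+O(\bar t^{\,2}).$$
Their $k$th absolute moment is at most $f_{\max}|\bar t|\,\mathbb E|a_1|^{k+1}\le C^kk!\,r$. By Bernstein's inequality, w.h.p.
$$\Big|\sum_ia_i\{\psi_\tau(y_i)-\psi_\tau(\varepsilon_i)\}+nf(q_\tau)\Theta_{jj}\bar t\,\Big|\le C\big(\sqrt{nr\ell}+n\bar t^{\,2}\big).$$
In both cases $n\bar t^{\,2}\le C(\omega s\ell+\iota n\sqrt r|\bar t|)$. It remains to bound $a^Tw$, where $w_i=\psi_i-\psi_\tau(y_i)$.

Use the notation of Lemma 2 for the pair $(y,z)$. Almost surely no $y_i$ is zero, and then
$$w_i=-\operatorname{sgn}(z_i)\chi_i\ \text{ for }i\notin H,\qquad |w_i|\le\mathbb 1\{|y_i|\le|z_i|\}\ \text{ for all }i. \tag{7.10}$$
Apply Lemma 1 with $b=ha$, Lemma 5(ii), and Lemma 5(iv) with $Y'=Y+ha$. Since $z=\mathbf X\delta-ta$, we find that w.h.p. $Q_\tau(\delta)\le1$ implies
$$\|\delta\|_2\le Cr,\quad\|\delta\|_1\le C\sqrt s\,r,\quad\|\delta\|_0+|H|\le Cs,\quad\|z\|_2\le C\sqrt n\,r. \tag{7.11}$$
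We never condition on (7.11). It is used only to simplify inequalities that have already been established.

**Step 4: the term $m^Tw$.** Given $\mathcal G$, the $y_i$ are independent, with densities
$$g_i(x)=\mathbb E[f(q_\tau+x+\bar ta_i)\mid\mathcal G_i]\le f_{\max}$$
and distribution functions $G_i$. Let $\kappa=\sqrt{\ell/(nr)}$. The event $\{\kappa\|m\|_\infty\le1\}$ belongs to $\mathcal G$ and holds w.h.p.

Apply Lemma 2 conditionally on $\mathcal G$, with $b=\pm\kappa m$. By Markov's inequality and (7.10), w.h.p.
$$\Big|m^Tw+\sum_im_i\{G_i(z_i)-G_i(0)\}\Big|\le\kappa f_{\max}\sum_im_i^2|z_i|+2\sum_{i\in H}|m_i|+\frac{10\ell}{\kappa}. \tag{7.12}$$
Under (7.11), $\sum_im_i^2|z_i|\le\|m\|_4^2\|z\|_2\le Cnr$ and $\sum_{i\in H}|m_i|\le C\omega s\sqrt\ell$. The right side of (7.12) is thus at most $C(\sqrt{nr\ell}+\omega s\ell)$.

Put $\bar a_i=\mathbb E[|a_i|\mid\mathcal G_i]$. By (D),
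$$\Big|\sum_im_i\{G_i(z_i)-G_i(0)\}\Big|\le C\Big\{|m^Tz|+|\bar t|\sum_i|m_i|\bar a_i|z_i|+\sum_i|m_i|z_i^2\Big\}.$$
We show that each of the three terms is at most $C\omega s\ell$.

For the first, note that $\mathbb E[m_ix_{ik}]=\mathbb E[a_ix_{ik}]=0$ for $k\ne j$. By Bernstein's inequality, w.h.p. the numbers $m^T\mathbf x_k$ for $k\ne j$, and the number $m^T\sum_{k\ne j}\Theta_{jk}\mathbf x_k$, are all at most $C\omega\sqrt{n\ell}$ in modulus. Since $z=\sum_{k\ne j}(\delta_k-t\Theta_{jk})\mathbf x_k$, we get
$$|m^Tz|\le C\omega\sqrt{n\ell}\,(\|\delta\|_1+|t|)\le C\omega s\ell .$$

The second term is at most $|\bar t|\,\|m\|_4\|\bar a\|_4\|z\|_2\le C\omega nr^2$.

For the third, use $z_i^2\le2(X_i^T\delta)^2+2t^2a_i^2$. We have $t^2\sum_i|m_i|a_i^2\le t^2\|m\|_2\|a\|_4^2\le C\omega nr^2$. Let $I_x=\{i:|m_i|>x\}$, so that $|I_x|\le n\min(1,C\omega^4/x^4)$ by Lemma 5(i). By Lemma 5(ii) and the inequality $k\log(en/k)\le2\sqrt{nk}$,
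$$\begin{aligned}\sum_i|m_i|(X_i^T\delta)^2&=\int_0^{\|m\|_\infty}\sum_{i\in I_x}(X_i^T\delta)^2\,dx\le Cr^2\int_0^{\|m\|_\infty}\big(\sqrt{n|I_x|}+s\ell\big)\,dx\\&\le C\omega r^2(n+s\ell^{3/2})\le C\omega s\ell .\end{aligned}$$

We conclude that $|m^Tw|\le C(\sqrt{nr\ell}+\omega s\ell)$. In case (a) we have $m=a$, so the claim is proved in that case.

**Step 5: the term $(a-m)^Tw$ in case (b).** Let $\mathcal F_i=\sigma(\mathcal G_i,y_i)$, and let $\mathcal F$ be generated by all the $\mathcal F_i$. Write
$$a_i-m_i=\xi_i+\mu_i,\qquad\xi_i=a_i-\mathbb E[a_i\mid\mathcal F_i],\qquad\mu_i=\mathbb E[a_i\mid\mathcal F_i]-m_i ,$$
and put $V_i=1+\xi_i^2+\mathbb E[\xi_i^2\mid\mathcal F_i]$. By Jensen's inequality, $\mu_i$ and $\sqrt{V_i}$ have bounded $\psi_2$ norms.

We first bound $\sum_iV_iw_i^2$. Consider a deterministic $\delta=t\theta_j+\zeta$ with $\zeta_j=0$ and $\|\delta\|_2\le Cr$. The event $B=\{|y_1|\le|X_1^T\delta-ta_1|\}$ equals $\{|y_1|\le|X_1^T\zeta|\}$, so it belongs to $\mathcal F_1$. Since $\mathbb E[\xi_1^2\mid\mathcal F_1]\le\mathbb E[a_1^2\mid\mathcal F_1]$,
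$$\mathbb E[V_1\mathbb 1_B]\le\mathbb E[(1+2a_1^2)\mathbb 1_B]\le2f_{\max}\,\mathbb E\big[(1+2a_1^2)|X_1^T\zeta|\big]\le Cr.$$
Now apply (7.2), which is uniform in $\delta$, to $W_i=(X_i,y_i,a_i,V_i)$. By Lemma 5(i), $\sum_iV_i^2\le Cn$. With (7.10) and (7.11), this gives
$$\|w\|_2^2\le\sum_iV_iw_i^2\le C\big(nr+\sqrt{s\ell n}\big)\le Cnr. \tag{7.13}$$

By Step 1, $w$ is $\mathcal F$-measurable. Given $\mathcal F$, the $\xi_i$ are independent and centered. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, yields
$$\mathbb E\exp\Big(\pm\kappa\,\xi^Tw-\frac{\kappa^2}2\sum_iV_iw_i^2\Big)\le1 .$$
Hence w.h.p. $|\xi^Tw|\le\frac\kappa2\sum_iV_iw_i^2+10\ell/\kappa$. By (7.13), this is at most $C\sqrt{nr\ell}$.

It remains to treat $\mu$. Let $\mathbb E'$ denote expectation given $\mathcal G_1$, and let $a_1'$ be a conditionally independent copy of $a_1$. Put $f_1=f(q_\tau+x+\bar ta_1)$ and $f_2=f(q_\tau+x+\bar ta_1')$. By Bayes' formula $\mu_1=\mu(y_1)$, where
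$$\mu(x)g_1(x)=\mathbb E'[(a_1-m_1)f_1]=\tfrac12\,\mathbb E'[(a_1-a_1')(f_1-f_2)].$$
Since $\mathbb E'(\sqrt{f_1}+\sqrt{f_2})^2\le4g_1(x)$, the Cauchy–Schwarz inequality gives
$$\mu(x)^2g_1(x)\le\mathbb E'\big[(a_1-a_1')^2(\sqrt{f_1}-\sqrt{f_2})^2\big].$$
Condition (F) implies $\int\{\sqrt{f(x+v)}-\sqrt{f(x)}\}^2dx\le I_{\max}v^2/4$. Integrating over $x$ and taking expectations, we obtain
$$\mathbb E\mu_1^2\le\tfrac14I_{\max}\bar t^{\,2}\,\mathbb E(a_1-a_1')^4\le C\bar t^{\,2}.$$

For i.i.d. $Z_i\in[0,b]$, Bernstein's inequality gives $\sum_iZ_i\le2n\mathbb EZ_1+Cb\ell$ w.h.p. Apply this to $\mu_i^2\wedge1$ and to $|\mu_i|\mathbb 1\{1<|\mu_i|\le C\sqrt\ell\}$. Both have mean at most $\mathbb E\mu_1^2$. Since $\|\mu\|_\infty\le C\sqrt\ell$ w.h.p., we conclude from (7.13) that
$$|\mu^Tw|\le C\|w\|_2\big(n\bar t^{\,2}+\ell\big)^{1/2}+C\big(n\bar t^{\,2}+\ell^{3/2}\big)\le C\big(n\sqrt r\,|\bar t|+\sqrt{nr\ell}\big).$$
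The last step uses $\ell^2\le nr$. This proves (7.9) in case (b). $\square$

*Proof of Lemma 4.* By Lemma 5, with the stated probability $M\|\widehat\Sigma-\Sigma\|_{\max}\le\gamma_n$ and $\max_j\|\mathbf X\theta_j\|_\infty\le L_n$. Then $\theta_j$ is feasible in (2.3), so any solution $d_j$ has $\|d_j\|_1\le\|\theta_j\|_1$. Consequently,
$$\|d_j-\theta_j\|_\infty\le M\|\Sigma(d_j-\theta_j)\|_\infty\le M\big(2\gamma_n+2M\|\widehat\Sigma-\Sigma\|_{\max}\big)\le4M\gamma_n .$$
Symmetrization preserves both inequalities, because $\Theta$ is symmetric and no entry grows in modulus. By the first inequality, the $\ell_1$ error off the support of $\theta_j$ is at most the $\ell_1$ error on it. By the second, the latter is at most $4\bar sM\gamma_n$. $\square$

*Proof of Theorem 3.2.* Here $\ell=\log p$ and $\theta_j=\mathbf e_j$. For $1\le k\le s-1$, choose $k$ disjoint blocks of $d=\lfloor p/(2k)\rfloor$ coordinates in $\{2,\dots,p\}$. Let $\mathcal B(k,\varrho)$ consist of the $d^k$ vectors that have one entry equal to $\varrho/\sqrt k$ in each block and are zero elsewhere.

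(i) Take $k=s-1$ and $\varrho=c_1r$, for a small constant $c_1$. A vector in $\mathcal B(k,\varrho)$ agrees in more than $k/2$ blocks with at most $2^kd^{k/2}$ vectors of this set. Greedy selection therefore gives a subset $\mathcal B$ with pairwise distances in $[\varrho,\sqrt2\varrho]$ and $|\mathcal B|\ge(\sqrt d/2)^k$. Since $p\ge n^{1+\alpha_0}$, we have $cs\ell\le\log|\mathcal B|\le s\ell$.

Draw $\beta$ uniformly from $\mathcal B$, and generate the data from $\beta$ with standard Gaussian covariates. Then draw $\beta'$ from the posterior, independently of $\beta$ given the data. The Kullback–Leibler divergence between any two of these models is at most $n\varrho^2=c_1^2s\ell$. For small $c_1$, Fano's inequality gives $\mathbb P(\beta'\ne\beta)\ge3/4$.

For $b\in\mathcal B$, let $D(b)$ count the indices $i$ with $\psi_\tau(Y_i-X_i^Tb-q_\tau)\ne\psi_\tau(u_i-q_\tau)$. Given $\beta\ne b$, this count is binomial with mean at least $cn\varrho$. By the Chernoff bound, $D(b)\ge cn\varrho/2$ for all $b\ne\beta$, except with probability $\exp(s\ell-cn\varrho/8)$. Since $n\varrho=c_1s\ell/r$, this probability tends to zero when $r$ is below a small constant.

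Let $R_j$ and $R_j'$ be the values of (2.4) obtained from the same data when $\beta$ and $\beta'$, respectively, are treated as the true parameter. The vectors $(R_j)$ and $(R_j')$ have the same law.

At least $p/2$ slopes lie outside the blocks. Their columns are independent of $\beta$, $\beta'$, $Y$ and the columns in the blocks. Conditionally on these variables, the corresponding differences $R_j-R_j'$ are therefore i.i.d. $N(0,\varsigma(\tau)^2D(\beta')/n)$.

It follows that $\max_{j\ge1}|R_j-R_j'|\ge2c\sqrt{r\ell}$ with probability at least $1/2$. By the triangle inequality and equality of laws, $\mathbb P(\max_{j\ge1}|R_j|\ge c\sqrt{r\ell})\ge1/4$. The same bound then holds for some fixed $\beta\in\mathcal B$.

(ii) If $\ell>\sqrt n$, then $(s\ell^3/n)^{1/4}\ge1$ and (i) suffices. Otherwise take $k=(s-1)\wedge\lfloor\sqrt n/\ell\rfloor$ and $\varrho^2=c_2k\ell/n$, for a small constant $c_2$. Then $\varrho\le r$ and $\sqrt n\varrho^2\asymp(s\ell/\sqrt n)\wedge1$.

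Let $T$ be a random sign and $Z_1,\dots,Z_p$ be standard normal, all independent. Generate each row of covariates as
$$x_1=\omega T+\sqrt{1-\omega^2}\,Z_1,\qquad x_l=\sqrt{1+T}\,Z_l\quad(l\ge2).$$
Then $\Sigma=I$ and (X) holds with $\sigma_X=3$. Also $\omega_1\le\omega$, and $\omega_l=0$ for $l\ge2$.

Let $\mathbb P_b$ be the law of the data when $\beta^*=b$, and let $\overline{\mathbb P}$ be the uniform mixture over $b\in\mathcal B(k,\varrho)$. We bound its $\chi^2$ divergence from $\mathbb P_0$ as in Ingster et al. (2010). Write $\Lambda_b=d\mathbb P_b/d\mathbb P_0$. A bivariate Gaussian integral gives, for small $\varrho$,
$$\begin{aligned}\mathbb E_0[\Lambda_b\Lambda_{b'}]&=\big\{\mathbb E\,e^{(X_1^Tb)(X_1^Tb')}\big\}^n=\Big[\tfrac12+\tfrac12\big\{(1-2b^Tb')^2-4\varrho^4\big\}^{-1/2}\Big]^n\\&\le\exp\{Cn(b^Tb'+\varrho^4)\}.\end{aligned}$$
For independent uniform $b$ and $b'$, the variable $nb^Tb'/(c_2\ell)$ is Binomial$(k,1/d)$. Therefore
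$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)\le\exp\big(Cc_2^2+kp^{Cc_2}/d\big).$$
We have $k/d\le4n/p\le4p^{-\alpha_0/(1+\alpha_0)}$. For small $c_2$ and large $n$, the total variation distance between $\overline{\mathbb P}$ and $\mathbb P_0$ is thus at most $1/4$.

Let $R_1^0$ be the value of $R_1$ computed as if $\beta^*=0$. It is a function of the data. Under $\mathbb P_b$,
$$R_1-R_1^0=\frac{\varsigma(\tau)}{\sqrt n}\sum_ix_{i1}\{\psi_\tau(Y_i-q_\tau)-\psi_\tau(u_i-q_\tau)\}. \tag{7.14}$$
This difference has variance at most $C_1\varrho$ for a constant $C_1$. With $\Phi$ the standard normal distribution function, its mean is
$$\tfrac12\varsigma(\tau)\,\omega\sqrt n\,\big\{\Phi(q_\tau)-\Phi\big(q_\tau/\sqrt{1+2\varrho^2}\big)\big\}.$$
Denote the modulus of the mean by $4\Gamma$. Since $q_\tau\ne0$, we have $\Gamma\asymp\omega\sqrt n\varrho^2$.

If $\Gamma^2\le C_1\varrho$, then $\Gamma\le C\sqrt{r\ell}$ and (i) again suffices. Otherwise, Chebyshev's inequality gives $\mathbb P_b(|R_1-R_1^0|<2\Gamma)\le1/4$. Averaging over $b$,
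$$\mathbb P_0(|R_1|\ge\Gamma)+\max_b\mathbb P_b(|R_1|\ge\Gamma)\ge\mathbb P_0(|R_1^0|\ge\Gamma)+\overline{\mathbb P}(|R_1^0|<\Gamma)-\tfrac14\ge\tfrac12 .$$
Hence some model in $\mathcal P(s,\omega)$ has $\mathbb P(|R_1|\ge\Gamma)\ge1/4$. Using whichever of this bound and (i) is larger proves (ii).

(iii) Repeat the argument for (ii) with $\omega=0$ and with the intercept in place of the first slope. In (7.14), $x_{i1}$ is replaced by $1$, so the factor $\omega$ disappears from the mean. Then $\Gamma\asymp1$ while $\varrho\to0$, and the conclusion follows. $\square$

### 7.3 Proofs for Section 4

*Proof of Theorem 4.1.* Let $b=\beta^*(\tau)+\delta$, $k=1+\|b\|_0$ and $h=(k\ell/n)^{1/3}$, and suppose $h\le1$. With $W_i=(X_i,Y_i)$, the set $B=\{|Y_1-X_1^Tb|\le h\}$ belongs to $\mathcal C_k$. By (D),
$$\mathbb P(B)=\mathbb E\int_{-h}^hf(q_\tau+X_1^T\delta+x)\,dx=2h\{f(q_\tau)+O(h+\|\delta\|_2)\},$$
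and $\mathbb P(B)\le2f_{\max}h$. Since $k\ell=nh^3$, (7.1) shows that the empirical count of $B$ differs from $n\mathbb P(B)$ by at most $Cnh^2$, simultaneously for all such $b$.

Take $b=\widehat\beta(\tau)$. Lemma 1 gives $\widehat h(\tau)\le Cr^{2/3}$ and $\|\widehat\delta(\tau)\|_2\le Cr$. Hence the count is positive and $|1/\widehat\varsigma(\tau)-f(q_\tau)|\le Cr^{2/3}$. The result follows because $f(q_\tau)\ge f_{\min}$. $\square$

*Proof of Theorem 4.2.* By Theorem 4.1 and (7.3),
$$\sqrt n\,|\check\beta_j(\tau)-\bar\beta_j(\tau)|\le Cr^{2/3}\|\widehat d_j\|_1\sqrt\ell\le CM\sqrt{r\ell}.$$
Now apply Theorem 3.1. $\square$

### 7.4 Proofs for Section 5

We record two consequences of (5.1). Theorems 4.1 and 4.2 and Lemma 5(iii) give, uniformly in $j\in\mathcal J$ and $\tau\in\mathcal T$,
$$\frac{\sqrt n\,(\check\beta_j(\tau)-\beta_j^*(\tau))}{\widehat\varsigma(\tau)}=\frac{\theta_j^T\mathbf X^T\psi^*(\tau)}{\sqrt n}+o_P(1)=\frac{\widehat d_j^{\,T}\mathbf X^T\psi^*(\tau)}{\sqrt n}+o_P(1). \tag{7.15}$$
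Bernstein's inequality for $\theta_j^T\widehat\Sigma\theta_k$, together with $\|\mathbf X(\widehat d_j-\theta_j)\|_2\le C\eta_n\sqrt n$, gives
$$\max_{j,k}|\widehat d_j^{\,T}\widehat\Sigma\widehat d_k-\Theta_{jk}|=O_P\big(\eta_n+\sqrt{\ell/n}\big)=o_P(1). \tag{7.16}$$

*Proof of Theorem 5.1.* By (7.16), the $\widehat v_j(\tau)$ are uniformly bounded away from zero with probability tending to one. By (7.15), the maximal studentized error is $Z+o_P(1)$, where $Z$ is $Z^*$ with $U_i$ replaced by $F(u_i)$. Given $\mathbf X$, the variables $Z$ and $Z^*$ have the same law. Hence $\mathbb P(Z<c_\alpha)\le1-\alpha\le\mathbb P(Z\le c_\alpha)$, which gives both inequalities. $\square$

*Proof of Theorem 5.2.* Let $Z_i=(\mathbf L\Theta\mathbf L^T)^{-1/2}\mathbf L\Theta X_i$. These vectors have identity second moment matrix and bounded fourth moments, and they are independent of the errors. Consider the centered process
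$$S_n(\tau)=n^{-1/2}\sum_iZ_i\big(\tau-\mathbb 1\{F(u_i)<\tau\}\big).$$
It has the covariance of $B_d$, and its finite-dimensional distributions converge by Lyapunov's theorem.

On an interval of length $x^2$, the oscillation of $Z_i(\tau-\mathbb 1\{F(u_i)<\tau\})$ has second moment at most $Cx^2$. The bracketing numbers are therefore $O(x^{-2})$, uniformly in $n$, and the envelopes $\|Z_i\|_2$ satisfy the Lindeberg condition. The bracketing central limit theorem for triangular arrays (van der Vaart and Wellner, 1996, Theorem 2.11.9) shows that $S_n$ converges weakly to $B_d$ in the supremum norm on $\mathcal T$.

The rows of $\mathbf L$ have bounded $\ell_1$ norms. Under $H_0$, (7.15) and (7.16) thus give $W_n(\tau)=\|S_n(\tau)\|_2^2/\{\tau(1-\tau)\}+o_P(1)$, uniformly on $\mathcal T$. The continuous mapping theorem completes the proof. $\square$
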